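# Convergence rates of decision rules for multi-stage robust optimization over non-rectangular uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strictly feasible multi-stage robust optimization problems whose data are continuous, and convex in the decisions. Decision rules built from a dense basis were known to be asymptotically optimal on rectangular uncertainty sets, without a rate. We prove that they are asymptotically optimal on every compact set. Suppose further that the uncertainty set is a convex body in $\mathbb R^k$, the feasible decisions are bounded and the data are Lipschitz in the uncertain parameters. Then polynomial rules of sufficiently large degree $d$ have optimality gap $O(k\log(2k)/d)$. The implied constant depends only on an affine-invariant Lipschitz constant and on the strictly feasible rule. In the worst case, no basis of the same size does better by more than a factor of order $\log(2k)$, and for boxes and ellipsoids the exact order is $k/d$. For sampling densities bounded away from zero, we also determine, up to a factor of order $\log d$, how fast the number of sampled constraints must grow with $d$ to guarantee convergence of the optimal values. This threshold applies when uncertainty is revealed both before and in the last stage.

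**Keywords** multi-stage robust optimization, decision rules, convergence rate, Jackson theorem, scenario approximation.

## 1 Introduction

The decisions of a multi-stage robust optimization problem are functions of past observations. A standard way to obtain a finite-dimensional problem is to restrict them to affine functions (Ben-Tal et al. [2004]), to polynomials (Bertsimas et al. [2011]) or to the span of some other basis. One then wants to know how much optimality is lost.

The closest earlier work is that of Vayanos, Kuhn and Rustem [2012]. They prove that the loss vanishes as the basis grows, provided that the uncertainty set is a full-dimensional product of stagewise compact convex sets. They note that non-anticipative homeomorphic images of such sets can be treated as well. They also show that constraint sampling is consistent for each fixed basis. Their results give no rate, do not cover general constraints that couple the stages, and do not let the basis and the sample grow together.

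Related results concern other settings. Bliman [2004] shows that strictly feasible parametric matrix inequalities have polynomial solutions on compact sets, but there all decisions see all parameters. Rezaei et al. [2026] obtain the rate $O(K^{-\alpha/k})$ for piecewise constant rules with $K$ pieces in two-stage problems with $\alpha$-Hölder data. Thomä et al. [2022] bound the approximation ratio of particular piecewise affine rules in multi-stage linear problems. Maggioni et al. [2025] prove convergence of sampled scenario trees over product sets. We are not aware of an earlier rate for general convex multi-stage problems.

The multivariate Jackson theorems (Newman and Shapiro [1964], Yudin [1976], Ganzburg [1981]) do not supply one. An optimal rule can be discontinuous, so there is no modulus of continuity to insert. One can average the rule over nearby scenarios, but the average must neither leave the uncertainty set nor look ahead, and these requirements conflict near the boundary. On a disc, for example, moving the first observation by $\delta$ can change the range of the second by order $\sqrt\delta$. Our main tool is a nonnegative polynomial kernel that meets both requirements on every convex body.

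Our contributions are the following. The assumptions are stated in Sections 2 and 3.

1. For continuous, convex, strictly feasible problems and dense bases, the approximation converges on every compact uncertainty set (Theorem 2).

2. If the set is a convex body and the feasible decisions are bounded, the gap of polynomial rules of large degree $d$ is at most a multiple of $\omega(Ck\log(2k)/d)$, where $\omega$ is a concave modulus of continuity of the data (Theorem 3). This is our main result. For Lipschitz data it is optimal among all bases of the same size, up to the logarithm (Theorem 1 and Corollary 1).

3. In the same setting, let the sampling density be bounded away from zero, and let $k'$ parameters be revealed before the last stage, where $1\le k'<k$. The optimal values of the sampled problems converge if the sample size grows faster than $d^{k'}\log d$. They can fail to converge with $d^{k'}/k'!$ samples (Theorem 4).

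Sections 2 and 3 describe the problem and its approximations. Section 4 contains the lower bounds, Section 5 the convergence results and Section 6 an example. Technical proofs are in the appendix.

**Notation** We write $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^k$, where $\xi_t\in\mathbb R^{k_t}$, $k_t\ge0$, is revealed at stage $t$. The history $\xi^t=(\xi_1,\dots,\xi_t)$ has dimension $k^t$. The first $j$ scalar coordinates of a vector $u$ form the vector $u_{[j]}$. The projections of the uncertainty set $\Xi$ under $\xi\mapsto\xi^t$ and $\xi\mapsto\xi_{[j]}$ are $\Xi^t$ and $K_j$. The Euclidean norm is $|\cdot|$, and $B_r(u)$ is a closed Euclidean ball. The letter $C$ denotes universal constants.

A convex body is a compact convex set with non-empty interior. If $\Xi$ is a convex body, $\|\cdot\|$ denotes the norm with unit ball $\Xi-\Xi$. Thus
$$\|\xi-\xi'\|=\max\{|\ell(\xi)-\ell(\xi')|:\ \ell\text{ affine},\ 0\le\ell\le1\text{ on }\Xi\}\le1\qquad\forall\xi,\xi'\in\Xi .$$
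We use Bernstein's inequality in the following form: a polynomial of degree $d$ that is bounded by $M$ on $B_r(u)$ has a gradient of norm at most $dM/r$ at $u$.

## 2 Problem description

Let $\mathcal N$ be the space of bounded Borel rules $x=(x_1,\dots,x_T):\Xi\to\mathbb R^n$ such that $x_t$ depends only on $\xi^t$. We study
$$\inf_{x\in\mathcal N}\ \sup_{\xi\in\Xi}f_0(x(\xi),\xi)\quad\text{s.t.}\quad f_i(x(\xi),\xi)\le0\quad\forall\xi\in\Xi,\ i=1,\dots,I.\tag{$\mathcal R$}$$
We call $\sup_\xi f_0(x(\xi),\xi)$ the cost of $x$. The first assumption below is used throughout, and the second only where stated.

**(A1)** The set $\Xi$ is non-empty and compact. The functions $f_0,\dots,f_I$ are continuous on $\mathbb R^n\times\Xi$ and convex in $x$. There are $\bar x\in\mathcal N$ and $\sigma>0$ with $f_i(\bar x(\xi),\xi)\le-\sigma$ for all $\xi\in\Xi$ and $i\ge1$.

**(A2)** The set $\Xi$ is a convex body, and all feasible rules take values in a ball $B_R(0)$.

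Both follow from the assumptions of Vayanos et al. [2012], and neither involves a product structure.

Under (A2), $\inf\mathcal R$ is finite, and we let $H\ge0$ be the cost of $\bar x$ minus $\inf\mathcal R$. We also fix a concave nondecreasing function $\omega$ with $\omega(0+)=0$ and
$$|f_i(x,\xi)-f_i(x,\xi')|\le\omega(\|\xi-\xi'\|)\qquad\forall x\in B_R(0),\ \xi,\xi'\in\Xi,\ i=0,\dots,I.\tag{2.1}$$
Such a function exists by uniform continuity. For Lipschitz data we may take $\omega(r)=Lr$, and $L$ is invariant under affine changes of the parameters.

## 3 Approximation scheme

### 3.1 Decision rule approximation

Let $V_{t,d}$, $d\in\mathbb N$, be finite-dimensional spaces of continuous functions on $\Xi^t$. Problem $\mathcal{RB}_d$ is obtained from $\mathcal R$ by requiring every component of $x_t$ to lie in $V_{t,d}$. Its *gap* is $\inf\mathcal{RB}_d-\inf\mathcal R\ge0$. The basis is called dense if the following holds.

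**(C1)** For every $t$ and every continuous $g$ on $\Xi^t$, the uniform distance from $g$ to $V_{t,d}$ tends to $0$ as $d\to\infty$.

For *polynomial rules*, $V_{t,d}$ consists of the polynomials in $\xi^t$ of total degree at most $d$.

**Definition 1 (Causal kernel)** *A causal kernel is a family of continuous functions $\pi_z:\Xi\to[0,1]$ that sum to one and are indexed by finitely many points $z\in\Xi$, such that*
$$\sum_{z:\,z_{[j]}=u}\pi_z(\xi)\ \text{ depends only on }\xi_{[j]}\qquad\forall j\le k,\ u\in\mathbb R^j.\tag{3.1}$$
*If $\Xi$ is a convex body, its displacement is $\max_\xi\sum_z\pi_z(\xi)\|z-\xi\|$.*

Condition (3.1) treats each coordinate as a stage of its own. One kernel therefore serves every grouping of the coordinates into stages.

**Lemma 1** *Let $\pi$ be a causal kernel, $x\in\mathcal N$ and $x^\pi(\xi):=\sum_z\pi_z(\xi)x(z)$. Then $x_t^\pi$ is a continuous function of $\xi^t\in\Xi^t$, and*
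$$f_i(x^\pi(\xi),\xi)\le\sum_z\pi_z(\xi)f_i(x(z),\xi)\qquad\forall\xi\in\Xi,\ i=0,\dots,I.\tag{3.2}$$
*If $\Xi$ has interior points and all $\pi_z$ are polynomials of degree at most $d$, then $x^\pi$ is a polynomial rule of degree at most $d$.*

**Proof** Group the terms of $x_t^\pi$ by the value of $z^t$. By (3.1), $x^\pi_t$ depends only on $\xi^t$. It is continuous on $\Xi^t$ because the projection of a compact set is a quotient map. Inequality (3.2) is convexity. Finally, a polynomial that is independent of some variables on an open set does not involve them. □

### 3.2 Constraint sampling approximation

Assume (A2), and let $\xi^{(1)},\xi^{(2)},\dots$ be independent samples from a distribution $\mathbb P$ on $\Xi$. Problem $\mathcal{SB}_{d,N}$ minimizes $\theta$ over $\theta\in\mathbb R$ and the polynomial rules $x$ of degree at most $d$, subject to
$$f_0(x(\xi^{(s)}),\xi^{(s)})\le\theta,\qquad f_i(x(\xi^{(s)}),\xi^{(s)})\le0\ \ (i\ge1),\qquad|x(\xi^{(s)})|\le R$$
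for $s=1,\dots,N$. The last constraint is redundant in $\mathcal R$. Hence $\inf\mathcal{SB}_{d,N}\le\inf\mathcal{RB}_d$.

## 4 Complexity analysis

We first record what no basis can achieve. Part (a) adapts the classical lower bound for the widths of Lipschitz classes (Lorentz [1966]).

**Theorem 1 (Lower bounds)** *Let $\Xi\subset\mathbb R^k$ be any convex body.*

*(a) If $\dim V_{T,d}=s\ge1$, there is an instance satisfying (A1) and (A2), with $\omega(r)=r$, $\sigma=1$ and $H\le1$, whose gap is at least $s^{-1/k}/8$. If $s\le\binom{k+d}{k}$, as for polynomial rules, this is at least $k/(8e(k+d))$.*

*(b) There is a single instance satisfying (A1) and (A2), whose data are maxima of functions affine in $x$ and in $\xi$ separately, for which polynomial rules have gap at least $1/(8d)$ for every $d\ge1$.*

**Proof** Both instances have one scalar decision $x$, taken at stage $T$, and the constraint $|x|-1\le0$. We take $\bar x=0$.

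(a) Put $\eta:=s^{-1/k}/4$. Rogers and Shephard [1957] show that $\operatorname{vol}(\Xi-\Xi)\le\binom{2k}{k}\operatorname{vol}\Xi<4^k\operatorname{vol}\Xi$. So $s$ balls of radius $\eta$ in the norm $\|\cdot\|$ cannot cover $\Xi$, and there are points $u_0,\dots,u_s\in\Xi$ at mutual distances above $\eta$.

Choose $\lambda\ne0$ with $\sum_i\lambda_ib(u_i)=0$ for all $b\in V_{T,d}$. The values $g(u_i):=\frac\eta2\operatorname{sign}\lambda_i$ extend to a 1-Lipschitz function with $|g|\le\eta/2$. Let $f_0:=|x-g(\xi)|$, so that $\inf\mathcal R=0$. For $b\in V_{T,d}$,
$$\frac\eta2\sum_i|\lambda_i|=\sum_i\lambda_i(g-b)(u_i)\le\max_\Xi|g-b|\ \sum_i|\lambda_i| .$$
The gap is therefore at least $\eta/2$. The last claim follows from $\binom{k+d}{k}\le(e(k+d)/k)^k$.

(b) Let $\ell$ be affine with $\ell(\Xi)=[-1,1]$, and let $f_0:=|\ell(\xi)|-\ell(\xi)x$. The rule $\operatorname{sign}\ell$ shows that $\inf\mathcal R=0$. On a segment in $\Xi$ along which $\ell$ runs from $-1$ to $1$, a feasible polynomial rule is a polynomial $P(\ell)$ bounded by $1$. Hence $|P'|\le2d$ on $[-\frac12,\frac12]$. With $r:=1/(4d)$, the values of $f_0$ at $\ell=\pm r$ add up to $r(2-P(r)+P(-r))\ge r$. □

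**Remark 1 (No rate on general compact sets)** Let $g$ be continuous and $\Xi:=\{\xi:|\xi_1|\le1,\ |\xi_2-g(\xi_1)|\le1\}$. Minimize $|x_1-\xi_2|$ subject to $|x_1|\le1+\max|g|$. The cost of a rule is $1+\sup|x_1-g|$, so the gap is at least the error of best polynomial approximation of $g$. By Bernstein's lethargy theorem, this error can tend to zero arbitrarily slowly.

## 5 Convergence analysis

Each upper bound on the gap below comes from a causal kernel. As in Vayanos et al. [2012], we mix a near-optimal rule with a strictly feasible one and then average. The new ingredient is the kernel.

### 5.1 Convergence of the decision rule approximation

The next lemma is a non-anticipative version of the usual partition of unity argument.

**Lemma 2** *Let $\Xi$ be compact, and let $U_z$ be a relatively open neighborhood of $z$ for each $z\in\Xi$. There is a causal kernel in which every $\pi_z$ vanishes outside $U_z$.*

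**Proof** We prove the following by downward induction on $j$. Every $u\in K_j$ has a relatively open neighborhood $O_u\subseteq K_j$ such that a family with all the required properties exists on $\{\xi\in\Xi:\xi_{[j]}\in O_u\}$, and all its indices satisfy $z_{[j]}=u$. The case $j=0$ is the lemma. For $j=k$, take $O_u:=U_u$ and $\pi_u:=1$.

Let $j<k$ and $u\in K_j$. The fiber of $K_{j+1}$ over $u$ is compact. It is therefore covered by neighborhoods $O_{u_1},\dots,O_{u_r}$ of distinct points of the fiber, with associated families $\pi^1,\dots,\pi^r$. Let $O$ be their union. The projection of the compact set $K_{j+1}\setminus O$ misses $u$, and we let $O_u$ be its complement in $K_j$.

Choose a continuous partition of unity $\chi_1,\dots,\chi_r$ on $O$ with $\chi_i=0$ outside $O_{u_i}$. For each index $z$ of $\pi^i$, put
$$\pi_z(\xi):=\chi_i(\xi_{[j+1]})\,\pi_z^i(\xi),$$
read as $0$ where $\chi_i$ vanishes. These functions are continuous because the $\pi^i_z$ are bounded. They sum to one, and $\pi_z$ vanishes outside $U_z$. For prefixes of length at most $j$, the sums in (3.1) are constant. A longer prefix determines $i$, and (3.1) is then inherited from $\pi^i$. □

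**Theorem 2 (Convergence on compact sets)** *Under (A1) and (C1), $\inf\mathcal{RB}_d\to\inf\mathcal R$ as $d\to\infty$.*

**Proof** Fix $\theta>\inf\mathcal R$. Mixing a feasible rule of cost below $\theta$ with a small amount of $\bar x$ gives $x\in\mathcal N$ and $\gamma>0$ such that $f_0\le\theta-2\gamma$ and $f_i\le-2\gamma$, $i\ge1$, along $x$. Apply Lemma 2 to
$$U_z:=\{\xi\in\Xi:\ f_i(x(z),\xi)<f_i(x(z),z)+\gamma,\ i=0,\dots,I\}.$$
By Lemma 1, $x^\pi$ is a continuous rule along which $f_0\le\theta-\gamma$ and $f_i\le-\gamma$. For large $d$, condition (C1) provides rules of $\mathcal{RB}_d$ that are uniformly as close to $x^\pi$ as we wish. The $f_i$ are uniformly continuous on compact sets, so $\inf\mathcal{RB}_d\le\theta$ for all large $d$. □

### 5.2 Rate of convergence

In this subsection $\Xi$ is a convex body, translated so that its centroid is $0$. We set
$$\kappa:=\begin{cases}k&\text{if $\Xi$ is an ellipsoid or a parallelepiped},\\ k\log_2(2k)&\text{otherwise.}\end{cases}$$
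It is convenient to read polynomials as probabilities, as in the polynomial method of quantum query complexity (Beals et al. [2001]).

**Definition 2 (Experiment)** *An experiment of degree $d$ on a set $K$ is a finite family of polynomials of degree at most $d$ that are nonnegative on $K$ and sum to one. Their values at $\xi\in K$ form the distribution of a random outcome.*

Suppose that one experiment is followed by another, which may be chosen according to the first outcome. The probabilities multiply, so the pair is an experiment and the degrees add. Taking a function of the outcome does not raise the degree.

We combine two experiments. The first is causal and has nearly optimal degree, but it fails with a probability that does not decrease with the target accuracy $\delta$.

**Lemma 3** *For every $q\in\mathbb N$ there is a constant $C_q$ with the following property. For each $\delta\in(0,1]$ there is an experiment on $\Xi$ of degree at most $C_q\kappa/\delta$, with outcome $v\in\mathbb R^k$, such that*

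*(a) for every $j$, the distribution of $v_{[j]}$ depends only on $\xi_{[j]}$;*

*(b) for every $\xi\in\Xi$, the event $S:=\{(1+\delta)v\in\xi+\frac\delta2\Xi\}$ has probability at least $1-2(2k)^{-q}$.*

**Proof** See Appendix A. □

The second experiment is not causal and is wasteful in $k$, but its accuracy improves near the boundary. The square root below is the one familiar from the metric of Dubiner [1995].

**Lemma 4** *Let $K\subset\mathbb R^j$ be a convex body, where $1\le j\le k$. Let $m\in\mathbb N$ and $\tau:=1/m$. There is an experiment on $K$ of degree at most $24km$ that produces a point $y\in K$ with the following property. For every $\xi\in K$ there is a random variable $\Theta\ge1$ with $\mathbb E\Theta^4\le Ck^9$ such that*
$$|\ell(y)-\ell(\xi)|\le\Theta\tau\sqrt{\ell(\xi)+\tau}\qquad\text{for all affine $\ell$ with $0\le\ell\le1$ on $K$.}$$

**Proof** See Appendix B. □

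**Proposition 1 (Causal Jackson kernel)** *There is a universal constant $C_0\ge1$ such that, for every convex body $\Xi$ and every $d\ge1$, some causal kernel consists of polynomials of degree at most $d$ and has displacement at most $C_0\kappa/d$.*

The idea is to follow $v$ one coordinate at a time, and to use cheap instances of Lemma 4 to check that doing so remains safe. If a check fails, we follow their estimates instead. This loses a power of $k$, which is offset by the small probability of failure.

**Proof** A constant kernel has displacement at most $1$. It therefore suffices to construct, for each $\delta\in(0,1]$, a causal kernel of degree at most $C\kappa/\delta$ and displacement at most $4\delta$. We obtain it as the distribution of a random point $z\in\Xi$.

Let $q$ be a universal integer, fixed in Step 2. Put $p:=(2k)^{-q}$ and let $v$ be as in Lemma 3. On $S$ we have
$$v=\frac{\xi+\frac\delta2u+\frac\delta2\cdot0}{1+\delta}\quad\text{for some }u\in\Xi,\qquad\text{so that}\quad v\in\Xi,\quad\|v-\xi\|\le\delta.\tag{5.1}$$
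Suppose first that $\delta\ge p$. Set $z_{[j]}:=v_{[j]}$ as long as $v_{[j]}\in K_j$. At the first violation, complete $z_{[j-1]}$ to a point of $\Xi$ by a fixed rule. This kernel is causal, and its displacement is at most $\delta+2p\le3\delta$. From now on $\delta<p$, and in particular $\delta\le1/(2k)$.

*Step 1: a one-sided distance.* Let $\mathcal A_j$ be the set of affine functions $\ell\ge0$ on $K_j$ with $\ell(0)=1$. We may regard $\mathcal A_{j-1}$ as a subset of $\mathcal A_j$. Since $0$ is the centroid, $-\Xi\subseteq k\Xi$. Hence every $\ell\in\mathcal A_j$ is at most $k+1\le2k$ on $K_j$.

For $u,u'\in K_j$ define the following variant of the Funk metric:
$$\varrho(u,u'):=\min\{\gamma\in[0,1]:\ u\in(1-\gamma)u'+\gamma K_j\}.$$
For $\gamma\in[0,1]$, the separation theorem gives
$$\varrho(u,u')\le\gamma\iff\ell(u)\ge(1-\gamma)\ell(u')\quad\forall\ell\in\mathcal A_j.\tag{5.2}$$
We use three properties.

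(i) $\varrho$ satisfies the triangle inequality, by (5.2).

(ii) If $u\in K_{j-1}$ and $u'\in K_j$, then $u$ has an extension $\tilde u\in K_j$ with $\varrho(\tilde u,u')\le\varrho(u,u'_{[j-1]})$. Indeed, write $u=(1-\gamma)u'_{[j-1]}+\gamma b$ and lift $b\in K_{j-1}$ to $K_j$.

(iii) For $j=k$ we have $\|u-u'\|\le\varrho(u,u')$.

*Step 2: auxiliary estimates.* Put $m:=\lceil1/(k\delta)\rceil$. For $j=1,\dots,k$, run the experiment of Lemma 4 on $K_j$ at the point $\xi_{[j]}$, independently of each other and of $v$. This yields points $y_j\in K_j$ and variables $\Theta_j$. The total degree of these experiments is at most $24k^2m\le48k/\delta$. Define
$$\Lambda:=2k^3\max_j\Theta_j,\qquad\Gamma:=16k\Lambda^2\delta,\qquad\alpha:=\frac{\delta}{32k}.$$
Then $\alpha\le\delta\le\Gamma$, and $\mathbb E\Gamma^2\le C_1k^{24}\delta^2$ for a universal $C_1\ge1$ that does not depend on $q$.

Set $\beta:=66C_1k^{25}$ and $\Gamma_0:=\beta\delta$. We now fix $q$ so large that $66k\beta\,(2k)^{-q}\le1$ for all $k\ge1$. Since $\delta<p$, it follows that $\Gamma_0\le1/(66k)$.

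Let $\ell\in\mathcal A_j$ and $h:=\ell(\xi_{[j]})$. Apply Lemma 4 to $\ell/(2k)$, and use $\tau\le k\delta$ and the arithmetic–geometric mean inequality:
$$|\ell(y_j)-h|\le\Lambda\delta\sqrt{h+\delta}\le\frac\alpha2+\Gamma(h+\delta).$$
Consequently,
$$\Gamma\le\frac1{64k}\quad\Longrightarrow\quad|\ell(y_j)-h|\le\Gamma h+\alpha\qquad\forall j,\ \ell\in\mathcal A_j.\tag{5.3}$$

*Step 3: the kernel.* Put $\delta_j:=2\alpha(k-j)$ and $w_j:=y_j/(1+\delta_j)\in K_j$. Note that $(1+\delta_j)\ell(w_j)=\ell(y_j)+\delta_j$ for $\ell\in\mathcal A_j$. We say that test $j$ is passed if
$$v_{[j]}\in K_j\quad\text{and}\quad\varrho(v_{[j]},w_j)\le2\Gamma_0 .$$
If tests $1,\dots,j$ are all passed, set $z_{[j]}:=v_{[j]}$. Otherwise let $z_{[j]}$ be a fixed choice of the extension in (ii), with $u=z_{[j-1]}$ and $u'=w_j$.

The vector $z_{[j]}$ is a function of $v_{[j]},y_1,\dots,y_j$, whose joint distribution depends only on $\xi_{[j]}$. So the distribution of $z\in\Xi$ is a causal kernel. Its degree is at most $C_q\kappa/\delta+48k/\delta\le C\kappa/\delta$.

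*Step 4: a bound for every outcome.* We claim that
$$\|z-\xi\|\le66k\max\{\Gamma,\Gamma_0\}.\tag{5.4}$$
This is trivial if $\Gamma>1/(64k)$, so we may use (5.3). Let $j\ge2$ and $\ell\in\mathcal A_{j-1}$. Since $\delta_{j-1}=\delta_j+2\alpha$,
$$\begin{aligned}(1+\delta_{j-1})\ell(w_{j-1})&\ge(1-\Gamma)h+\alpha+\delta_j\\&\ge(1-2\Gamma)\big((1+\Gamma)h+\alpha+\delta_j\big)\ \ge\ (1-2\Gamma)(1+\delta_j)\ell(w_j).\end{aligned}$$
Moreover $(1+\delta_j)/(1+\delta_{j-1})\ge1-2\alpha\ge1-2\Gamma$. Thus (5.2) gives $\varrho(w_{j-1},(w_j)_{[j-1]})\le4\Gamma$.

On the one-point set $K_0$ the function $\varrho$ vanishes. Properties (i) and (ii) and induction now show that
$$\varrho(z_{[j]},w_j)\le2\Gamma_0+4j\Gamma\qquad\forall j,$$
whether or not the tests are passed.

By homogeneity, (5.3) gives $|\ell(y_k)-\ell(\xi)|\le\Gamma\ell(\xi)+\alpha\ell(0)\le2\Gamma$ for all affine $\ell$ with $0\le\ell\le1$ on $\Xi$. Hence $\|y_k-\xi\|\le2\Gamma$. As $w_k=y_k$, property (iii) yields $\|z-\xi\|\le2\Gamma_0+(4k+2)\Gamma$, which proves (5.4).

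*Step 5: the displacement.* Suppose that $S$ occurs and $\Gamma\le\Gamma_0$. For $\ell\in\mathcal A_j$, relations (5.1) and (5.3) and the bound $\alpha+\delta_j\le\delta/2$ give
$$\ell(v_{[j]})\ge\frac{h+\delta/2}{1+\delta},\qquad\ell(w_j)\le(1+\Gamma)(h+\delta/2).$$
Therefore $\ell(v_{[j]})\ge(1-2\Gamma)\ell(w_j)$, and all tests are passed. In this case $z=v$ and $\|z-\xi\|\le\delta$.

On the remaining outcomes we use (5.4), together with $\Gamma\le\Gamma^2/\Gamma_0$ when $\Gamma>\Gamma_0$. The choice of $\beta$ and $q$ then gives
$$\mathbb E\|z-\xi\|\le\delta+66k\Gamma_0\cdot2p+\frac{66k\,\mathbb E\Gamma^2}{\Gamma_0}\le\delta+2\delta+\delta.\qquad\square$$

**Theorem 3 (Rate of the decision rule approximation)** *Assume (A1) and (A2), and use polynomial rules. If $\omega(C_0\kappa/d)\le\sigma$, then*
$$0\le\inf\mathcal{RB}_d-\inf\mathcal R\le\Big(1+\frac H\sigma\Big)\,\omega\Big(\frac{C_0\kappa}{d}\Big).$$
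*Here $C_0$ is universal and $\kappa\le k\log_2(2k)$, with $\kappa=k$ for ellipsoids and parallelepipeds.*

**Proof** Put $\gamma:=\omega(C_0\kappa/d)$ and $\lambda:=\gamma/\sigma\le1$. Let $x'$ be feasible with cost at most $\inf\mathcal R+\epsilon$, and let $x:=(1-\lambda)x'+\lambda\bar x$. Along $x$ we have $f_i\le-\gamma$ for $i\ge1$ and $f_0\le\inf\mathcal R+\epsilon+\lambda H$. In particular, $x$ takes values in $B_R(0)$.

Let $\pi$ be the kernel of Proposition 1. By (3.2), (2.1) and the concavity and monotonicity of $\omega$,
$$f_i(x^\pi(\xi),\xi)\le\max_zf_i(x(z),z)+\omega\Big(\sum_z\pi_z(\xi)\|z-\xi\|\Big)\le\max_zf_i(x(z),z)+\gamma .$$
So $x^\pi$ is feasible in $\mathcal{RB}_d$, with cost at most $\inf\mathcal R+\epsilon+\lambda H+\gamma$. Let $\epsilon\downarrow0$. □

Beyond $\omega$, $H$, $\sigma$ and $k$, the bound does not depend on the numbers of stages, decisions or constraints. Combining it with Theorem 1(a) gives the following.

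**Corollary 1 (Worst-case gap)** *Let $\Xi$ be any convex body and $d\ge C_0\kappa$. Consider the instances that satisfy (A1) and (A2) with $\omega(r)=r$, $\sigma\ge1$ and $H\le1$. The supremum of their gaps under polynomial rules of degree $d$ lies between*
$$\frac{k}{16e\,d}\qquad\text{and}\qquad\frac{2C_0\kappa}{d}.$$
*The lower bound holds for every basis with $1\le\dim V_{T,d}\le\binom{k+d}k$.*

The order in $d$ is thus exact for every convex body, and the order in $k$ is exact for ellipsoids and parallelepipeds. We do not know whether the factor $\log(2k)$ is needed for other bodies.

### 5.3 Convergence of the sampling approximation

A sufficiently flexible rule can recognize a sampled path from its beginning and so anticipate its future; see, e.g., Bertsimas et al. [2023]. We now locate the sample size at which this effect disappears. For equispaced points on an interval, much finer versions of the next lemma are due to Rakhmanov [2007].

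**Lemma 5** *Let $P$ be a polynomial of degree at most $d$. If every point of $B_r(u)$ lies within distance $r/(112d)$ of a point where $|P|\le R$, then $|P(u)|\le2R$.*

**Proof** We may take $u=0$, $r=1$ and $P\ne0$. Let $Q(y):=P(y)(1-|y|^2)^{3d}$ and $M:=\max_{B_1(0)}|Q|$. Chebyshev's inequality on lines through $0$ gives $\max_{B_1(0)}|P|\le8^d\max_{B_{1/4}(0)}|P|$. Since $8\,(7/16)^3<(15/16)^3$, the maximum $M$ is attained at some $y^*\in B_{3/4}(0)$.

The degree of $Q$ is at most $7d$, so $|\nabla Q|\le56dM$ on $B_{7/8}(0)$. Choose $y$ within $1/(112d)$ of $y^*$ with $|P(y)|\le R$. Then $M/2\le|Q(y)|\le R$, and $|P(0)|=|Q(0)|\le M\le2R$. □

**Theorem 4 (Joint convergence)** *Let $\Xi$ be a convex body on which $\mathbb P$ has a density bounded away from zero. Let $T\ge2$ and $k':=k^{T-1}\ge1$.*

*(a) Under (A1) and (A2), if $N_d/(d^{k'}\log d)\to\infty$, then $\inf\mathcal{SB}_{d,N_d}\to\inf\mathcal R$ with probability 1.*

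*(b) If $k'<k$, there is an instance satisfying (A1) and (A2) with $\inf\mathcal R>0$ such that, with probability 1, $\inf\mathcal{SB}_{d,N}=0$ whenever $1\le N\le\binom{k'+d}{k'}$.*

**Proof** (a) Theorem 3 gives $\limsup_d\inf\mathcal{SB}_{d,N_d}\le\inf\mathcal R$. For the converse, assume that $0$ is interior to $\Xi$ and fix $\eta\in(0,1/112]$. Choose $r\in(0,1]$ with $B_{3r}((1-\eta)\xi)\subseteq\Xi$ for all $\xi\in\Xi$.

Divide $\mathbb R^k$ into boxes with sides $\eta r/(d\sqrt k)$ in the first $k'$ coordinates and $\eta r/\sqrt k$ in the others. There are $O(d^{k'})$ boxes inside $\Xi$, and each has probability at least a constant times $d^{-k'}$. By the union bound and the Borel–Cantelli lemma, almost surely each of them contains one of the first $N_d$ samples for all large $d$. Every $\zeta$ with $B_r(\zeta)\subseteq\Xi$ then has a sample $\hat\xi$ with
$$|\hat\xi-\zeta|\le\eta r,\qquad|\hat\xi^{T-1}-\zeta^{T-1}|\le\eta r/d.\tag{5.5}$$

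Let $(\theta,x)$ be feasible in $\mathcal{SB}_{d,N_d}$. Given $\xi\in\Xi$, put $\zeta:=(1-\eta)\xi$ and let $\hat\xi$ be the first sample satisfying (5.5). Let $P$ be the inner product of $(x_1,\dots,x_{T-1})$ with a unit vector. It is a polynomial on $\mathbb R^{k'}$ that is bounded by $R$ at the sampled histories.

Every point of $B_{2r}(\zeta^{T-1})$ lies within $\eta r/d$ of a sampled history. So Lemma 5 gives $|P|\le2R$ on $B_r(\zeta^{T-1})$. Bernstein's inequality then yields $|P(\hat\xi^{T-1})-P(\zeta^{T-1})|\le4\eta R$.

Define $y\in\mathcal N$ by $y_t(\xi):=x_t((1-\eta)\xi^t)$ for $t<T$ and $y_T(\xi):=x_T(\hat\xi)$. We have shown that $|y(\xi)-x(\hat\xi)|\le4\eta R$. Also $|\xi-\hat\xi|\le\eta(1+\max_{u\in\Xi}|u|)$. By uniform continuity on $B_{2R}(0)\times\Xi$, we have $f_0\le\theta+\gamma$ and $f_i\le\gamma$, $i\ge1$, along $y$. Here $\gamma$ does not depend on $d$ or $x$, and it tends to $0$ with $\eta$.

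For $\lambda:=\gamma/(\gamma+\sigma)$, the rule $(1-\lambda)y+\lambda\bar x$ is feasible in $\mathcal R$. Hence
$$\inf\mathcal R\le(1-\lambda)(\theta+\gamma)+\lambda(\inf\mathcal R+H),$$
that is, $\theta\ge\inf\mathcal R-(1+H/\sigma)\gamma$. Letting $\eta\downarrow0$ along a sequence proves (a).

(b) Take one scalar decision $x$ at stage $T-1$. Let $\ell(\xi)$ be the last coordinate of $\xi$, let $f_0:=|x-\ell(\xi)|$, and impose $|x|\le R$ for some $R>\max_\Xi|\ell|$. Some history has two continuations with different values of $\ell$, so $\inf\mathcal R>0$.

The polynomials of degree at most $d$ on $\mathbb R^{k'}$ form a space of dimension $\binom{k'+d}{k'}$. Given fewer points than this, some nonzero polynomial vanishes at all of them, and the next sampled history is almost surely not among its zeros. By induction, arbitrary values can be interpolated at the $N$ sampled histories. Interpolating the values $\ell(\xi^{(s)})$ gives $\theta=0$. □

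Theorem 4 concerns optimal values. It does not assert that a solution of the sampled problem is robustly feasible.

## 6 An example from inventory management

Consider a version of the random-yield model of Vayanos et al. [2012] without cumulative order constraints. The orders satisfy $0\le x_t\le x_{\max}$, and the inventory evolves as
$$s_{t+1}=s_t+\xi_{\mathrm y,t+1}\,x_t-\xi_{\mathrm d,t+1},\qquad t=1,\dots,T-1.$$
The cost is a fixed linear function of the orders plus $\sum_t\max\{c_{\mathrm h}s_t,-c_{\mathrm b}s_t\}$, with $c_{\mathrm h},c_{\mathrm b}\ge0$. Let the yields and demands range over any convex body $\Xi\subset\mathbb R^{2(T-1)}$, for instance a box cut by a budget on total demand.

Let $\Omega_t$ be the largest range of $s_t$ over $\Xi$ under a fixed admissible order plan. For such a plan $s_t$ is affine in $\xi$, so the cost is Lipschitz in $\|\cdot\|$ with constant $L=\max\{c_{\mathrm h},c_{\mathrm b}\}\sum_t\Omega_t$. The constraints do not involve $\xi$. Averaging therefore preserves them, and no mixing with $\bar x$ is needed. Lemma 1 and Proposition 1 give
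$$\inf\mathcal{RB}_d-\inf\mathcal R\le C\,L\,\frac{T\log(2T)}{d}\qquad\forall d\ge1 .$$
For box or ellipsoidal uncertainty, the logarithm can be omitted.

## Appendix

### A Proof of Lemma 3

We begin with a standard fact, known as the existence of Auerbach bases or barycentric spanners (see Awerbuch and Kleinberg [2008]).

**Lemma 6** *A compact subset of an $s$-dimensional vector space contains at most $s$ elements of which all its elements are linear combinations with coefficients in $[-1,1]$.*

**Proof** In the span of the set, choose a basis from the set with maximal absolute determinant, and apply Cramer's rule. □

We also use the following results. Let $K\subset\mathbb R^k$, $k\ge2$, be isotropic, meaning that its uniform distribution has mean zero and identity covariance. Let $G$ be a standard Gaussian vector and $\|\cdot\|_K$ the gauge of $K$. Then
$$B_1(0)\subseteq K\subseteq B_{k+1}(0),\qquad\mathbb E\|G\|_K\le C\sqrt{\log k},\qquad\mathbb E\max_{\xi\in K}\xi^\top G\le Ck\sqrt{\log k}.\tag{A.1}$$
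The inclusions are due to Kannan et al. [1995]. The expectation bounds are Theorems 1.4 and 1.1, with equation (6), of Bizeul [2026]; the first of them rests on Bizeul and Klartag [2025]. These two bounds affect only the dependence on $k$. With the inclusions alone, the argument below gives the same upper bounds with $\kappa=k^2$.

Squares of band-limited functions are classical Jackson kernels (see Yudin [1976]). Pairing a Gaussian with its Fourier transform on a body and its polar is an idea from the geometry of numbers (see Banaszczyk et al. [1999]).

**Lemma 7** *Let $\Xi$ be a convex body with centroid $0$, let $q\in\mathbb N$ and $p:=(2k)^{-q}$. There are $D\le C_q\kappa$ and a unit vector $\phi\in L^2(\mathbb R^k)$ such that $\int_\Xi|\phi|^2\ge1-p$ and the Fourier transform $\hat\phi$ vanishes outside*
$$W:=\{\eta:\ |\eta^\top\xi|\le D\ \ \forall\xi\in\Xi\}.$$

**Proof** We use the unitary Fourier transform, and $C_q$ may change from line to line. It suffices to find a unit vector $\psi$ such that $|\psi|^2$ has mass at most $p/16$ outside $\Xi$ and $|\hat\psi|^2$ has mass at most $p/16$ outside $W$. Indeed, let $\psi'$ be the orthogonal projection of $\psi$ onto the functions with spectrum in $W$. Its squared norm is at least $1/2$, and its norm outside $\Xi$ is at most $\sqrt p/4+\sqrt p/4$. So we may take $\phi$ to be $\psi'$ normalized.

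The statement is invariant under invertible linear maps. For a parallelepiped, which includes the case $k=1$, take $\Xi=[-1,1]^k$. Let $\psi$ be the $k$-fold tensor power of a fixed smooth unit vector supported in $[-1,1]$. Under the density $|\hat\psi|^2$, the coordinates of $\eta$ are independent and identically distributed, with moments of all orders. The centered $2q$-th moment of $\|\eta\|_1$ is thus at most $C_qk^q$. By Markov's inequality, $\|\eta\|_1\le D$ with probability at least $1-p/16$ for some $D\le C_qk$.

For a general body, take $\Xi$ isotropic. By (A.1), the gauge of $\Xi$ is 1-Lipschitz, and $\eta\mapsto\max_\Xi|\xi^\top\eta|$ is $(k+1)$-Lipschitz. Gaussian concentration and (A.1) show that each of the bounds
$$\|G\|_\Xi\le r:=C_q\sqrt{\log(2k)},\qquad\max_{\xi\in\Xi}|\xi^\top G|\le r':=C_qk\sqrt{\log(2k)}$$
holds with probability at least $1-p/16$. Let $\psi$ be the square root of the density of $G/r$. Then $|\hat\psi|^2$ is the density of $rG/2$, and $D:=rr'/2$ works. For an ellipsoid, take $\Xi=B_1(0)$ and argue in the same way with $r=r'=C_q\sqrt k$. □

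**Proof of Lemma 3** Let $Z$ have the density $|\phi|^2$ from Lemma 7. Let $Q$ round each coordinate to a finite grid, so fine and wide that $Q(y)-y\in\frac\delta4\Xi$ for all $y\in2\Xi$. For $\xi\in\mathbb R^k$, define $F_v(\xi)$ as the probability that
$$\frac{Q(\xi+\delta Z/4)}{1+\delta}=v.$$
This family satisfies (a) on all of $\mathbb R^k$. For $\xi\in\Xi$ it assigns probability at least $1-p$ to $S$, because $Z\in\Xi$ implies $S$. It remains to replace the $F_v$ by nonnegative polynomials.

Write $F_v(\xi)=\int_{A_v}|g(y-\xi)|^2\,dy$, where the sets $A_v$ partition $\mathbb R^k$ and $g$ is the normalized dilate of $\phi$ by $\delta/4$. With $D':=4D/\delta$, we have $|\eta^\top\xi|\le D'$ for $\xi\in\Xi$ and $\eta$ in the spectrum of $g$.

Let $g_m(\xi)\in L^2$ have Fourier transform $(-\mathrm i\,\eta^\top\xi)^m\hat g(\eta)/m!$. The series $g(\cdot-\xi)=\sum_mg_m(\xi)$ converges absolutely in $L^2$ for every $\xi\in\mathbb R^k$. For $\xi\in\Xi$, the norm of $g_m(\xi)$ is at most $D'^m/m!$. Hence $F_v=\sum_mF_{v,m}$, where
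$$F_{v,m}(\xi):=\sum_{a+b=m}\int_{A_v}g_a(\xi)\overline{g_b(\xi)}\,dy$$
is a real homogeneous polynomial of degree $m$. The Cauchy–Schwarz inequality gives
$$\sum_v|F_{v,m}(\xi)|\le\frac{(2D')^m}{m!}\qquad\forall\xi\in\Xi .$$

The homogeneous polynomials of degree $m$ form a space of dimension at most $2^{m+k}$. Apply Lemma 6 to the evaluation functionals at the points of $\Xi$. It gives at most $2^{m+k}$ points $u_i\in\Xi$ with $\max_\Xi|P|\le\sum_i|P(u_i)|$ for every $P$ in that space. Therefore
$$\sum_v\max_\Xi|F_{v,m}|\le2^k\,\frac{(4D')^m}{m!}\le2^{k-m}\qquad\forall m\ge22D'.$$

Let $d_0:=\lceil22D'+k+\log_2(1/p)\rceil$, which is at most $C_q\kappa/\delta$. Put $\epsilon_v:=\sum_{m>d_0}\max_\Xi|F_{v,m}|$, so that $\epsilon:=\sum_v\epsilon_v\le2^{k-d_0}\le p$. Define
$$\pi_v:=\frac{\epsilon_v+\sum_{m\le d_0}F_{v,m}}{1+\epsilon}.$$
The homogeneous expansion of a function is unique and depends linearly on the function. If the function is constant, or depends only on $\xi_{[j]}$, the same is true of each term. So the $\pi_v$ sum to one and satisfy (a). On $\Xi$ we have $\pi_v\ge F_v/(1+\epsilon)\ge0$. Thus $S$ has probability at least $(1-p)/(1+p)\ge1-2p$. □

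### B Proof of Lemma 4

*Measuring one number.* Let $U\in[-\pi,\pi]$ have the generalized Jackson density
$$J(u)\propto\Big(\frac{\sin(mu/2)}{\sin(u/2)}\Big)^{12},$$
an even trigonometric polynomial of degree at most $6m$. Before normalization, its integral is at least of order $m^{11}$, and it is bounded by $\min\{m,\pi/|u|\}^{12}$. Hence $\mathbb E|U|^{10}\le C\tau^{10}$.

Given $s=\sin^2(\vartheta/2)\in[0,1]$, define $\hat s$ by letting $\sqrt{\hat s}$ be $|\sin((\vartheta+U)/2)|$ rounded down to a multiple of $\tau$. Each value of $\hat s$ has a probability of the form
$$\int_{-\pi}^{\pi}\mathbb 1_A(|\sin(u/2)|)\,J(u-\vartheta)\,du .$$
This is an even trigonometric polynomial in $\vartheta$, and so a polynomial of degree at most $6m$ in $s=(1-\cos\vartheta)/2$. Moreover $|\sqrt{\hat s}-\sqrt s|\le|U|/2+\tau$.

Let $\mathcal L$ be the compact set of affine functions with $0\le\ell\le1$ on $K$. It lies in a space of dimension $j+1\le2k$. To *measure* $\ell\in\mathcal L$ means to run the above experiment with $s=\ell(\xi)$.

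*The experiment.* In a first round, choose $\ell_1,\ell_2,\dots\in\mathcal L$ by Lemma 6 and measure them, with results $\hat s_i$. Let $y'\in K$ minimize $\max_i|\ell_i(y')-\hat s_i|$, and put $w(\ell):=\sqrt{\ell(y')+\tau}$.

In a second round, apply Lemma 6 to the compact set $\{\ell/w(\ell):\ell\in\mathcal L\}$. This gives elements $\ell_i'/w(\ell_i')$. Measure the $\ell_i'$, with results $\hat s_i'$, and let $y\in K$ minimize
$$\max_i\frac{|\ell_i'(y)-\hat s_i'|}{w(\ell_i')}.$$
All choices are fixed functions of the preceding outcomes. There are at most $4k$ measurements, so the degree is at most $24km$.

*The error.* Let $M$ be one plus the largest value of $|\sqrt{\hat s}-\sqrt s|/\tau$ over all measurements. The moment bound for $U$ holds conditionally on earlier outcomes, so $\mathbb EM^{10}\le Ck$.

In the first round, $|\hat s_i-\ell_i(\xi)|\le2M\tau$. The minimality of $y'$ gives $|\ell_i(y')-\ell_i(\xi)|\le4M\tau$. Hence $|\ell(y')-\ell(\xi)|\le8kM\tau$ for all $\ell\in\mathcal L$, and
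$$\frac1{9kM}\le\frac{\ell(\xi)+\tau}{w(\ell)^2}\le9kM\qquad\forall\ell\in\mathcal L.\tag{B.1}$$

In the second round, (B.1) and $\tau\le w(\ell_i')$ give
$$|\hat s_i'-\ell_i'(\xi)|\le M\tau\Big(2\sqrt{\ell_i'(\xi)}+M\tau\Big)\le7\sqrt k\,M^2\tau\,w(\ell_i').$$
By the minimality of $y$, the difference $|\ell_i'(y)-\ell_i'(\xi)|$ is at most twice the right-hand side. Expand $\ell/w(\ell)$ in the at most $2k$ elements $\ell_i'/w(\ell_i')$, and use (B.1) once more:
$$|\ell(y)-\ell(\xi)|\le28k^{3/2}M^2\tau\,w(\ell)\le84k^2M^{5/2}\,\tau\sqrt{\ell(\xi)+\tau}\qquad\forall\ell\in\mathcal L .$$
The variable $\Theta:=84k^2M^{5/2}$ satisfies $\mathbb E\Theta^4\le Ck^9$. □
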